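\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Critical Dropout Probability for Event-triggered Control
of Linear Plants with Detectable Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much packet loss event-triggered control can tolerate when the
controller can tell a dropout from a silent sensor. The plant is linear,
stabilizable and driven by Gaussian noise, the sensor measures its state, and
dropouts are i.i.d. For a sensor which is silent on a ball, the critical dropout
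probability for mean-square stabilization has the classical value
$|\lambda_1|^{-2}$, where $\lambda_1$ is the dominant eigenvalue. We find the
critical probability over all designs. It is strictly larger and involves the
whole unstable spectrum; for scalar plants it equals
$\min\{1,(|\lambda_1|-1)^{-2}\}$. Above it no design is stabilizing, even with
acknowledgments. Below it a memoryless one-sided threshold trigger suffices,
without acknowledgments and with arbitrarily small channel utilization. The
direction of the threshold is periodic in general and constant for almost every
plant. Apart from a borderline set of spectra, we also find the critical
probability for remote estimation without acknowledgments. It is strictly
smaller than that for control whenever the product of the unstable eigenvalues
exceeds two in modulus.
\end{abstract}

\section{Introduction}
A basic question about a control loop closed over a lossy network is how much
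loss it can survive. For a linear plant with dominant eigenvalue $\lambda_1$,
whose state is sent across an analog erasure channel, the answer is well known.
Mean-square stability is attainable if the dropout probability $\eps$ is below
$|\lambda_1|^{-2}$, and no encoder can help if it is above; see,
e.g.,~\cite{sinsch04,guphas07,gupdan09}. The reason is that nothing is learned
during a burst of erasures.

Event-triggered transmission over such channels has mainly been studied as a way
of saving packets within this limit~\cite{xuhes05,talfra18}, and symmetric
threshold rules are optimal in several formulations~\cite{chamah18,solass25}.
Quevedo, Gupta, Ma and Y\"uksel~\cite{quegup14} considered a sensor which is
silent on a ball and receives no acknowledgments. They derived sufficient
conditions for stochastic stability of non-linear plants under random processor
availability; extensions appear in~\cite{danlin18,liuque20}. In the model
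of~\cite{quegup14} the controller monitors the energy in the transmission band,
so it distinguishes a lost packet from silence. There, this serves to switch the
controller off near the origin. However, it also means that a burst of erasures
is informative, and the argument for the classical limit no longer applies.

The information carried by timing has been studied for noiseless
links~\cite{kofbra06,peahes17}, for links with random delay~\cite{khofra18} and,
in a static problem, for the collision channel~\cite{vasmar17}. Closest to the
present work is the theory of anytime capacity~\cite{sahmit06}. For scalar
plants with bounded disturbances, and symmetric channels fortified by occasional
noiseless bits, Sahai~\cite{sahai06} obtained the mean-square condition
$E_0(2)>2\ln|\lambda_1|$, where $E_0$ is Gallager's function. Evaluated formally
for our channel, this expression gives the scalar case of our formula. These
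results do not cover vector plants on the channel of~\cite{quegup14}, nor do they
say what a sensor without memory can achieve.

In this note we take the channel of~\cite{quegup14}, a processor which is always
available, and a linear plant with Gaussian noise. We identify three critical
dropout probabilities,
\[
 |\lambda_1|^{-2}\le\eps_{\rm est}\le\eps_*,\qquad |\lambda_1|^{-2}<\eps_* .
\]
The first is the limit for the trigger of~\cite{quegup14}, whatever the
controller (Theorem~\ref{thm:base}). Our main result is that $\eps_*$, given
in~\eqref{eq:crit}, is the limit over all designs, and that it is attained by a
sensor which merely compares one linear function of the state with a threshold
(Theorems~\ref{thm:ach} and~\ref{thm:conv}). This function is periodic in time,
and constant for almost every plant. The controller does the coding, by moving
the plant relative to the threshold. For example, a scalar plant with gain $2$
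can be stabilized for every $\eps<1$, whereas the classical limit is $1/4$.
Finally, outside a borderline set of spectra, $\eps_{\rm est}$ is the limit for
estimating the uncontrolled plant without acknowledgments
(Theorem~\ref{thm:est}). Between $\eps_{\rm est}$ and $\eps_*$ the plant can be
stabilized, although it cannot be tracked in open loop. A gap of this kind is
known for almost sure boundedness over discrete channels~\cite{matsav07}.

The construction borrows three ideas. Zooming with periodic range tests comes
from quantized control~\cite{brolib00,yuksel10,kosper18}. Words of restricted
weight were used for event-based encoding in~\cite{peahes17}. Cutting a fattened
uncertainty set, rather than the set itself, is a technique from contextual
search~\cite{liupae21}.

\paragraph*{Notation}
The transpose is denoted by $^\top$, the Euclidean norm by $|\cdot|$, the
induced matrix norm by $\|\cdot\|$ and Lebesgue measure by $\vol$. We put
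$\N_0\eq\{0,1,\dots\}$, $a^+\eq\max\{a,0\}$ and
$h(\theta)\eq-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. Shannon entropy,
differential entropy and mutual information, in nats, are $\mathbf H$,
$\mathbf h$ and $\mathbf I$. The number of ones in a binary word $s$ is $N(s)$.
We use the bounds $e^{kh(j/k)}/(k+1)\le\binom kj\le e^{kh(j/k)}$. The letter $C$
stands for a finite constant which may change from line to line.

\section{Event-triggered Control with Detectable Dropouts}
\label{sec:model}
The plant is
\begin{equation}\label{eq:plant}
 x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\R^n,\quad k\in\N_0 .
\end{equation}
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$ outside the closed unit
disc, listed with algebraic multiplicity and by decreasing modulus, and let
$\ell_i\eq\ln|\lambda_i|$.

\begin{assumption}[Plant]\label{ass:plant}
The pair $(A,B)$ is stabilizable and $m\ge1$. The vectors $x(0),w(0),w(1),\dots$
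are independent, zero-mean Gaussian, and have positive definite covariances. The
$w(k)$ are identically distributed.
\end{assumption}

\begin{assumption}[Channel]\label{ass:chan}
The variables $\gamma(k)\in\{0,1\}$ are i.i.d., independent of $x(0)$ and $w$,
and $\Prob\{\gamma(k)=0\}=\eps\in(0,1)$.
\end{assumption}

At time $k$ the sensor measures $x(k)$ and either transmits ($s(k)=1$) or stays
silent ($s(k)=0$). As in~\cite{quegup14}, the controller then observes
\[
 \beta(k)=\begin{cases}\gamma(k),&\text{if }s(k)=1,\\ 2,&\text{if }s(k)=0,
 \end{cases}
\]
and it receives the packet if $\beta(k)=1$.

In a \emph{general design}, $s(k)$ and the content of the packet are arbitrary
measurable functions of $x(0),\dots,x(k)$ and of the acknowledgments
$\beta(0),\dots,\beta(k-1)$. The input $u(k)$ is a measurable function of
$\beta(0),\dots,\beta(k)$ and the packets received. Both ends may also use a
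common random seed, independent of $x(0)$, $w$ and $\gamma$. A design is
\emph{stabilizing} if $\sup_k\E\{|x(k)|^2\}<\infty$. Its \emph{channel
utilization} is $\limsup_{K\to\infty}K^{-1}\sum_{k<K}\Prob\{s(k)=1\}$.

Two special sensors will be of interest. Both send the current state, store no
past data and use no acknowledgments. The \emph{baseline trigger}
of~\cite{quegup14} is
\begin{equation}\label{eq:ball}
 s(k)=1\iff |x(k)|\ge d ,
\end{equation}
whereas the \emph{one-sided trigger} is
\begin{equation}\label{eq:half}
 s(k)=1\iff c_k^\top x(k)\ge d ,
\end{equation}
where $\{c_k\}$ is a fixed periodic sequence. We call $A$ \emph{non-resonant} if
its eigenvalues of modulus at least one have geometric multiplicity one, and no
ratio of two distinct such eigenvalues is a root of unity. Lebesgue-almost every
matrix is non-resonant. For such plants $c_k$ will not depend on $k$.

\section{A Probing Control Algorithm}
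\label{sec:alg}
The following calculation, which is not used in the proofs, explains the idea.
Consider a noise-free scalar plant whose state is uniform on a known interval.
The controller shifts this interval so that a fraction $\theta$ of it lies above
$d$. Silence leaves a fraction $1-\theta$ of the uncertainty, a dropout leaves
$\theta$, and a received packet leaves none. In one step the expected squared
length is multiplied by $\lambda_1^2((1-\theta)^3+\eps\theta^3)$. The minimum
over $\theta$ is below one exactly when $|\lambda_1|<1+\eps^{-1/2}$. For vector
plants the difficulty is that the controller can choose the position of each
cut, but not its direction.

For the design we may discard the modes inside the open unit disc, since they
stay bounded in mean square whenever $u$ does. Thus, in this section, in
Lemmas~\ref{lem:dir} and~\ref{lem:tree}, and in the proof of
Theorem~\ref{thm:ach}, all eigenvalues of $A$ have modulus at least one and
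$(A,B)$ is controllable.

By Heymann's lemma and pole placement, there are $F$ and a vector $b=Bb_0$ such
that $A_F\eq A+BF$ is nilpotent and $b,A_Fb,\dots,A_F^{n-1}b$ is a basis. The
first vector $c_\circ$ of the dual basis satisfies $c_\circ^\top b=1$ and
$c_\circ^\top A_F=0$. Choose a norm $|\cdot|_*$ whose induced norm satisfies
$\|A_F\|_*\le1/4$. Then $c_\circ$ has an open neighborhood $\mathcal U$ such that
\begin{equation}\label{eq:U}
 c^\top b\ge\frac12,\qquad
 \Big\|\Big(I-\frac{bc^\top}{c^\top b}\Big)A_F\Big\|_*\le\frac12,
 \qquad\forall c\in\mathcal U .
\end{equation}

The algorithm uses~\eqref{eq:half} with a $T$-periodic sequence in $\mathcal U$,
and a \emph{search tree}. The latter consists of a multiple $L$ of $T$, a number
$G\ge1$, real thresholds $\tau_j=\tau_j(s_0,\dots,s_{j-1})$ for $0\le j<L$, a set
$\mathcal A\subseteq\{0,1\}^L$ of accepted words, and points $z_s\in\R^n$, with
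$z_s=0$ for $s\notin\mathcal A$. The remaining parameters are $r_0\ge1$, an
integer $D>n$ and $\Gamma\eq2(\|A^L\|+1)$.

Time is divided into \emph{waiting periods} and \emph{frames}. A \emph{reset} is
an instant in a frame at which a packet is received; by convention, $-1$ is also
a reset. After a reset at $k_0$ the controller ignores the channel until the
first multiple of $T$ which is at least $k_0+D$. Starting at that instant, it
runs consecutive frames of length $L$ until the next reset. Each frame has a
scale $r$, which equals $r_0$ in the first frame after a waiting period. During
a frame the controller records a $1$ for each dropout and a $0$ for each
silence.

The controller keeps a nominal state $\hat x$, with $\hat x(0)=0$. After reading
$\beta(k)$ it proceeds as follows.

\emph{Step 1 (update).} If $k$ is a reset, set $\hat x^+(k)=x(k)$. If $k$
completes a frame without a reset and $s$ is the recorded word, set
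$\hat x^+(k)=\hat x(k)+rA^{L-1}z_s$. In this case the next frame has scale $Gr$
if $s\in\mathcal A$, and $\Gamma r$ otherwise. At all other instants set
$\hat x^+(k)=\hat x(k)$.

\emph{Step 2 (input).} Set
\[
 u(k)=F\hat x^+(k)+b_0v(k),\qquad \hat x(k+1)=A_F\hat x^+(k)+bv(k).
\]
Here $v(k)=0$ if $k+1$ lies in a waiting period. If $k+1$ is instant
$j\in\{0,\dots,L-1\}$ of a frame with scale $r$, then the scalar $v(k)$ is chosen
such that
\begin{equation}\label{eq:place}
 c_{k+1}^\top\hat x(k+1)=d-r\tau_j ,
\end{equation}
where $\tau_j$ is evaluated at the symbols recorded so far in that frame.

Write $e\eq x-\hat x$. Then $e(k+1)=A(x(k)-\hat x^+(k))+w(k)$.
By~\eqref{eq:place}, at instant $j$ of a frame the sensor transmits if and only
if $c_j^\top e\ge r\tau_j$. The fixed trigger thus answers a question posed by
the controller, and the answer arrives even if the packet does not.

\section{Stochastic Stability - Preliminaries}
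\label{sec:prelim}
Define $\phi\colon[0,m]\to[1,\infty)$ by
\[
 \phi(j+\sigma)\eq|\lambda_1\cdots\lambda_j|\,|\lambda_{j+1}|^{\sigma},
 \qquad j\in\{0,\dots,m-1\},\quad\sigma\in[0,1].
\]
This is the spectral form of Falconer's singular value
function~\cite{falcon88}. Our results involve
\begin{equation}\label{eq:crit}
 \eps_*\eq\min\Big\{1,\ \min_{t\in[1,m]}\big(\phi(t)-1\big)^{-2/t}\Big\},
\end{equation}
where $t$ ranges over the reals. Since $\phi(t)-1<|\lambda_1|^t$, we always have
$\eps_*>|\lambda_1|^{-2}$. Further, $\eps_*=1$ if and only if
$|\lambda_1\cdots\lambda_m|\le2$. The proofs use a dual description.

\begin{lem}[Dual form]\label{lem:dual}
Let $\eta\eq\frac12\ln(1/\eps)$ and
\[
 \Delta(\eps)\eq\max_{\theta\in[0,1]}
 \Big\{h(\theta)-\sum_{i=1}^m(\ell_i-\eta\theta)^+\Big\}.
\]
Then $\Delta(\eps)>0$ if and only if $\eps<\eps_*$, and $\Delta(\eps)<0$ if
$\eps>\eps_*$.
\end{lem}
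\begin{IEEEproof}
The function $\ln\phi$ is concave and piecewise linear with slopes $\ell_i$, so
that $\sum_i(\ell_i-\eta\theta)^+=\max_{t\in[0,m]}\{\ln\phi(t)-t\eta\theta\}$.
The expression $h(\theta)+t\eta\theta-\ln\phi(t)$ is continuous, concave in
$\theta$ and convex in $t$. The minimax theorem gives
\[
 \Delta(\eps)=\min_{t\in[0,m]}\big\{\ln(1+\eps^{-t/2})-\ln\phi(t)\big\}.
\]
For $t\in[1,m]$ the term in braces has the sign of $(\phi(t)-1)^{-2/t}-\eps$. It
is positive at $t=0$. If it is positive at $t=1$, then it is positive on $(0,1)$,
because $|\lambda_1|^t<(1+\eps^{-1/2})^t\le1+\eps^{-t/2}$ there.
\end{IEEEproof}

One may read $\theta$ as the density of transmissions during a burst of
dropouts. The pattern then carries $h(\theta)$ nats per step. A burst lasts $k$
steps with probability $e^{-2\eta\theta k}$, so only growth in excess of
$\eta\theta$ has to be described.

We next choose the directions of the trigger. Put $a_j\eq(A^j)^\top c_j$.

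\begin{lem}[Trigger directions]\label{lem:dir}
There is an integer $Z\ge0$ with the following property. For each $T>Z$ there is
a $T$-periodic sequence $\{c_j\}$ in $\mathcal U$ such that any $Z+1$ of
$a_0,\dots,a_{T-1}$ span $\R^n$. If $A$ is non-resonant, then the sequence can be
taken constant.
\end{lem}
\begin{IEEEproof}
As $A$ is invertible, the determinant of any $n$ of these vectors is a non-zero
polynomial in $(c_0,\dots,c_{T-1})$. A generic choice in $\mathcal U$ therefore
works with $Z=n-1$.

If $A$ is non-resonant, then it has finitely many eigendirections. Take
$c\in\mathcal U$ such that $c^\top$ annihilates none of them. Then $(A,c^\top)$
is observable, so for $y\ne0$ the sequence $c^\top A^jy$ is a non-zero linear
recurrence of order at most $n$. Schmidt's theorem~\cite{schmid99} states that a
non-zero complex linear recurrence, whose characteristic roots are non-zero and
have no ratio of distinct roots equal to a root of unity, has a number of zeros
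bounded in terms of its order alone. Let $Z$ be such a bound for orders up to
$n$. Then no $y\ne0$ is orthogonal to $Z+1$ of the $a_j$.
\end{IEEEproof}

The following deterministic result is the core of the construction.

\begin{lem}[Search tree]\label{lem:tree}
Suppose that $\eps<\eps_*$. There exist $T$, a sequence $\{c_j\}$ as in
Lemma~\ref{lem:dir}, and a search tree with the following property. Let
$y\in\R^n$ and $|\omega_0|,\dots,|\omega_L|\le1$, and define $s\in\{0,1\}^L$
recursively by
\begin{equation}\label{eq:word}
 s_j=1\iff c_j^\top(A^jy+\omega_j)\ge\tau_j(s_0,\dots,s_{j-1}).
\end{equation}
If $s\notin\mathcal A$, then $|y|>1$. If $s\in\mathcal A$, then
\begin{equation}\label{eq:acc}
 |A^L(y-z_s)+\omega_L|\le G/2,\qquad G^2\eps^{N(s)}\le1/4 .
\end{equation}
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:dual} and continuity, there are a rational $\theta\in(0,1)$ and
a number $g\in(1,e^{\eta\theta})$, different from all $|\lambda_i|$, such that
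\[
 R\eq\sum_{i=1}^m(\ell_i-\ln g)^+<h(\theta).
\]
Choose $T\ge Z+2$ such that $\theta T$ is an integer and
\begin{equation}\label{eq:T}
 3\,T^Ze^{RT}\le\binom{T}{\theta T}.
\end{equation}
Take $\{c_j\}$ from Lemma~\ref{lem:dir} and put $\bar c\eq\max_j|c_j|$. The
constants $\rho,C_1,\dots,C_4$ below do not depend on $L$, which is chosen last.
We only describe the tree along words which can arise from~\eqref{eq:word}.
Other words are not accepted, and unspecified thresholds are zero.

\emph{Range test.} Each of $a_0,\dots,a_{T-1}$ is a linear combination of the
others. A generic combination of these relations gives $\sum_{j<T}\alpha_ja_j=0$
with all $\alpha_j\ne0$. For $j<T$ set
$\tau_j=\operatorname{sign}(\alpha_j)(|a_j|+\bar c+1)$. A word is accepted if,
for all $j<T$, it has $s_j=0$ when $\alpha_j>0$ and $s_j=1$ when $\alpha_j<0$.
This is the case whenever $|y|\le1$, which proves the first claim. Conversely,
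acceptance bounds each $\alpha_ja_j^\top y$ from above. These numbers sum to
zero, so they are also bounded from below. As the $a_j$ span $\R^n$, acceptance
implies $|y|\le\rho$ for a constant $\rho$. From now on we consider accepted
words.

\emph{Fattening.} Let $\tilde A\eq A/g$ and
\[
 E_j\eq\{\chi\in\R^n\colon|\tilde A^i\chi|\le1\text{ for }0\le i\le j\}.
\]
These are decreasing convex bodies. Split $\R^n=X_-\oplus X_+$ into the stable
and unstable subspaces of $\tilde A$. Positive powers of $\tilde A$ are bounded
on $X_-$, negative powers are bounded on $X_+$, and the determinant of
$\tilde A$ on $X_+$ has modulus $e^R$. Hence $E_j$ contains
$\mathcal B_-+\tilde A^{-j}\mathcal B_+$ for fixed small balls
$\mathcal B_\pm\subseteq X_\pm$. The second set in~\eqref{eq:vol} is contained in
a set of the same form, with radii proportional to $\varrho$. Therefore, for all
$j$ and $\varrho>0$,
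\begin{equation}\label{eq:vol}
 \vol E_j\ge\frac{e^{-Rj}}{C_1},\qquad
 \vol\{\chi\colon|\chi|\le\varrho,\ |\tilde A^j\chi|\le\varrho\}
 \le C_1\varrho^ne^{-Rj}.
\end{equation}

\emph{Cuts.} We define decreasing compact convex sets $K_j\ni y$ for $j\ge T$,
starting with the ball $K_T$ of radius $\rho$, and put $P_j\eq K_j+E_j$. Group
the indices into blocks $\{j_0,\dots,j_0+T-1\}$ with $j_0=T,2T,\dots$. For $j$ in
such a block let
\[
 \pi_j\eq\frac{\theta T-(s_{j_0}+\dots+s_{j-1})}{j_0+T-j}.
\]
If $0<\pi_j<1$, choose $\tau_j$ such that the half-space
$\{\chi\colon a_j^\top\chi\ge\tau_j\}$ contains the fraction $\pi_j$ of the volume
of $P_j$. If $\pi_j=0$, take $\tau_j=\rho|a_j|+\bar c+1$, which forces $s_j=0$.
If $\pi_j=1$, take the negative of this value, which forces $s_j=1$. Then set
\[
 K_{j+1}\eq\begin{cases}
 K_j\cap\{\chi\colon a_j^\top\chi\ge\tau_j-\bar c\},&\text{if }s_j=1,\\
 K_j\cap\{\chi\colon a_j^\top\chi\le\tau_j+\bar c\},&\text{if }s_j=0 .
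 \end{cases}
\]
By~\eqref{eq:word}, $y\in K_{j+1}$. Each block contains exactly $\theta T$ ones.
Put $q_j=\pi_j$ if $s_j=1$, and $q_j=1-\pi_j$ otherwise. These are the
probabilities of sampling without replacement, so $q_j\ge1/T$ and their product
over a block is $\binom{T}{\theta T}^{-1}$.

Call $j$ \emph{wide} if the range of $\chi\mapsto a_j^\top\chi$ on $K_j$ has
length at least $2n\bar cT^2g^j$, and \emph{narrow} otherwise. We claim that
\begin{equation}\label{eq:ratio}
 \frac{\vol P_{j+1}}{\vol P_j}\le
 \begin{cases}(1+1/T)\,q_j,&\text{if $j$ is wide,}\\
 Tq_j,&\text{if $j$ is narrow.}\end{cases}
\end{equation}
Since $P_{j+1}\subseteq P_j$, only wide steps with $0<\pi_j<1$ need an argument.
On $E_{j+1}$ we have $|a_j^\top\chi|\le\bar cg^j$. Thus $P_{j+1}$ is contained in
the part of $P_j$ indicated by $s_j$, together with an adjacent slab on which
$a_j^\top\chi$ varies by $2\bar cg^j$. A slab occupying a fraction $\delta$ of
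the width of a convex body contains at most the fraction $n\delta$ of its volume.
Indeed, the body contains the cones joining its largest section parallel to the
slab to its two extreme points in the normal direction. Our slab therefore
contributes at most $T^{-2}\le q_j/T$, which proves~\eqref{eq:ratio}.

\emph{Volume bound.} Let $V_j\eq e^{Rj}\vol P_j$. If a block has at most $Z$
narrow steps, then~\eqref{eq:T} and~\eqref{eq:ratio} give $V_{j_0+T}\le V_{j_0}$.
Otherwise, let $\chi,\chi'\in K_{j_0+T}$. By periodicity, at least $Z+1$ indices
$j$ of the block satisfy
\[
 |a_{j-j_0}^\top\tilde A^{j_0}(\chi-\chi')|\le2n\bar cT^2g^T .
\]
The corresponding vectors span $\R^n$, and there are finitely many such
families. Hence $|\tilde A^{j_0}(\chi-\chi')|\le C_2$. A translate of $P_{j_0+T}$
then lies in the second set in~\eqref{eq:vol}, with $j=j_0$ and
$\varrho=1+\max\{2\rho,C_2\}$. So $V_{j_0+T}\le C_3$ in this case. By induction,
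$V_L\le C_4\eq\max\{V_T,C_3\}$ for every multiple $L$ of $T$.

\emph{Diameter bound.} Let $\chi,\chi'\in K_L$ and
$J=\lfloor|\tilde A^L(\chi-\chi')|/3\rfloor$. The segment from $\chi$ to $\chi'$
contains the centers of $J+1$ disjoint translates of $E_L$, all contained in
$P_L$. By~\eqref{eq:vol}, $J+1\le C_1C_4$, whence
$|A^L(\chi-\chi')|\le3C_1C_4g^L$. Choose any $z_s\in K_L$ and put
$G\eq2(3C_1C_4+1)g^L$. This gives the first inequality in~\eqref{eq:acc}. The
second holds for large $L$, because $N(s)\ge\theta(L-T)$ and $g^2\eps^\theta<1$.
\end{IEEEproof}

\section{Stability with the Baseline Trigger}
With the baseline trigger, detecting dropouts does not move the classical limit.

\begin{thm}[Limit of the baseline trigger]\label{thm:base}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:chan} hold and
that~\eqref{eq:ball} is used, with any $d\ge0$. A stabilizing controller exists
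if $\eps<|\lambda_1|^{-2}$. None exists if $\eps>|\lambda_1|^{-2}$.
\end{thm}
\begin{IEEEproof}
For the first claim, estimate the state by $x(k)$ if $\beta(k)=1$, by $0$ if
$\beta(k)=2$, and by prediction if $\beta(k)=0$. Apply a stabilizing linear gain
to the estimate. After exactly $j$ consecutive dropouts the error is at most
$\|A^j\|d+\sum_{i<j}\|A^i\||w(k-1-i)|$, with a similar bound involving $x(0)$ for
an initial burst. This requires $\gamma=0$ at $j$ given instants, an event of
probability $\eps^j$ which is independent of $x(0)$ and $w$. Summing over $j$
bounds the mean-square error, and hence the state.

For the second claim, condition on the seed and on $w$. Let $\bar x$ be the
trajectory produced by the inputs which the controller applies when it observes
only dropouts. Then $\bar x(k)-A^kx(0)$ does not depend on $x(0)$. Let $\psi$ be
a unit left eigenvector for $\lambda_1$ with non-zero real part. The variable
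$X\eq\operatorname{Re}(\psi^*x(0))$ is Gaussian with positive variance. The
inequality $|\bar x(k)|<\varrho$ confines $X$ to a fixed interval of length
$2\varrho|\lambda_1|^{-k}$.

For $\varrho=d$, these intervals have total length at most
$2d/(1-|\lambda_1|^{-1})$. So $X$ avoids all of them with probability at least
$2p_1$, where $p_1>0$ depends only on this length and the variance of $X$. Also,
$\Prob\{|\bar x(k)|<\delta|\lambda_1|^k\}\le p_1$ for a fixed small $\delta>0$.
If $X$ avoids the intervals and $\gamma(0)=\dots=\gamma(k-1)=0$, then
$x(k)=\bar x(k)$. Thus $\E\{|x(k)|^2\}\ge p_1\delta^2(\eps|\lambda_1|^2)^k$.
\end{IEEEproof}

\section{Stability with the Probing Algorithm}
Energy detection is never perfect, so we allow for \emph{reading errors}. At each
instant without a received packet, the controller confuses $\beta=0$ and
$\beta=2$ with probability $\mu$, independently of everything else. The model of
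Section~\ref{sec:model} has $\mu=0$.

\begin{thm}[Stability with the one-sided trigger]\label{thm:ach}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:chan} hold and that
$\eps<\eps_*$. Then there are a periodic sequence $\{c_k\}$, which is constant if
$A$ is non-resonant, and a number $\mu_0>0$ with the following property. For
every $\nu>0$, the threshold $d$ in~\eqref{eq:half} and the parameters of the
algorithm of Section~\ref{sec:alg} can be chosen such that, for all
$\mu\in[0,\mu_0]$,
\[
 \sup_{k\in\N_0}\E\{|x(k)|^2+|u(k)|^2\}<\infty
\]
and the channel utilization is at most $\nu$.
\end{thm}
\begin{IEEEproof}
Use the sequence and the tree of Lemma~\ref{lem:tree}. Fix $p\ge2$ such that
$2^p\ge4\Gamma^2$, and define
\begin{equation}\label{eq:Psi}
 \Psi(e,r)\eq r^2\max\{1,2|e|/r\}^p .
\end{equation}

\emph{Drift over one frame.} Condition on the past at the start $k$ of a frame,
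and let $e=e(k)$, $r$ and $\Psi$ be the current values. Put
\[
 \omega_j\eq\sum_{i<j}A^{j-1-i}w(k+i),\qquad\Omega\eq\max_{j\le L}|\omega_j| .
\]
Let $\mathcal N$ be the event that the frame contains no reset. On $\mathcal N$
we have $e(k+j)=A^je+\omega_j$ for $j<L$, and the next frame starts with error
$e'=A^L(e-rz_s)+\omega_L$, where $s$ is the recorded word. Denote its scale by
$r'$ and put $\Psi'\eq\Psi(e',r')$.

Let $\mathcal G$ be the event that $\Omega\le r_0$ and that none of the $L$
independent draws which govern the reading errors produces an error. On
$\mathcal G$, let $s$ be the word obtained if all transmissions in the frame are
lost. It is determined by the noise, and given the noise $\mathcal N$ has
probability $\eps^{N(s)}$. As $r\ge r_0$, Lemma~\ref{lem:tree} applies with
$y=e/r$ and perturbations $\omega_j/r$.

If $s\in\mathcal A$, then $|e'|\le r'/2$, and so
$\eps^{N(s)}\Psi'=\eps^{N(s)}G^2r^2\le\Psi/4$. If $s\notin\mathcal A$, then
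$|e|>r$, $|e'|\le\Gamma|e|/2$ and $r'=\Gamma r$, so that
\begin{equation}\label{eq:over}
 \Psi'\le\Gamma^2r^2(|e|/r)^p=\Gamma^22^{-p}\Psi\le\Psi/4 .
\end{equation}
Whether or not $\mathcal G$ occurs, on $\mathcal N$ we have $1\le r\le r'\le Cr$
and $|e'|\le C(|e|+r)+\Omega$, since the tree is finite. Hence
\begin{equation}\label{eq:crude}
 \Psi'\le C_5(1+\Omega)^p\Psi ,
\end{equation}
where $C_5$ does not depend on $r_0$, $\mu$, $D$ or $d$. Now
$\Prob\{\mathcal G^c\}\le\Prob\{\Omega>r_0\}+L\mu$, and $\Omega$ has moments of
all orders. By the Cauchy--Schwarz inequality we can fix $r_0$ and $\mu_0>0$ such
that $\E\{C_5(1+\Omega)^p1_{\mathcal G^c}\}\le1/4$ for all $\mu\le\mu_0$. Then,
conditionally on the past,
\begin{equation}\label{eq:drift}
 \E\{1_{\mathcal N}\Psi'\}\le\Psi/2 .
\end{equation}

\emph{Mean-square bound.} Define
\[
 Y(k)\eq|e(k)|^2+|\hat x^+(k)-\hat x(k)|^2+(r\tau_j)^2 ,
\]
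where the last term is present only if $k$ is instant $j$ of a frame with scale
$r$. Within a frame, up to and including a reset, $Y(k)\le C(1+\Omega^2)\Psi$,
where $\Psi$ is the value at the start of that frame.

After a reset at $k_0$, and up to the start of the first frame, $e$ is a linear
function of at most $D+T$ Gaussian vectors. These are independent of the event
that $k_0$ is a reset. Thus $Y$ during the waiting period, and $\Psi$ at the
start of the first frame, have conditional means bounded uniformly in $k_0$.
Iterating~\eqref{eq:drift} gives
\[
 \E\big\{Y(k)\,1_{\{k_0\text{ is the last reset before }k\}}\big\}
 \le C\,2^{-(k-k_0)/L},
\]
where $C$ may depend on $D$. Summing over $k_0$, we obtain
$\sup_k\E\{Y(k)\}<\infty$.

By Step 2,~\eqref{eq:U} and~\eqref{eq:place},
\[
 |\hat x(k+1)|_*\le\tfrac12|\hat x(k)|_*
 +C\big(d+\sqrt{Y(k)}+\sqrt{Y(k+1)}\big).
\]
Minkowski's inequality shows that $\hat x$ is bounded in mean square. The same
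then holds for $x=\hat x+e$, for $\hat x^+$, for $v$ and for $u$.

\emph{Utilization.} Resets are at least $D$ steps apart. Each transmission in a
frame is a reset with conditional probability $1-\eps$. Frames therefore
contribute at most $1/((1-\eps)D)$ to the utilization. In the waiting period
after a reset at $k_0$, nilpotency gives $\hat x(k_0+j)=0$ for $j\ge n$. At those
instants $x=e$ is Gaussian, with a covariance bounded independently of $k_0$ and
$d$. Given $D$, we may thus take $d$ so large that a waiting period contains at
most $n$ transmissions on average. The utilization is then at most
$(n+(1-\eps)^{-1})/D$, which is below $\nu$ for large $D$.
\end{IEEEproof}

Memory at the sensor, coding and acknowledgments cannot improve on this range of
dropout probabilities.

\begin{thm}[Converse for general designs]\label{thm:conv}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:chan} hold and that
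$\eps>\eps_*$. Then there is $\delta>0$ such that every general design satisfies
$\E\{|x(k)|^2\}\ge\frac12e^{2\delta k}$ for all sufficiently large $k$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:dual} we can fix $\delta>0$ with $\Delta(\eps)+2m\delta<0$.
Condition on the seed and on $w$. Run the design for $k$ steps with every packet
lost, and let $S\in\{0,1\}^k$ be the resulting pattern of transmissions. It is a
function of $x(0)$. In this run the controller sees only $S$, so the final state
has the form $\bar x=A^kx(0)+\zeta_S$ for fixed vectors $\zeta_s$. Given $x(0)$,
the actual run coincides with this one with probability $\eps^{N(S)}$. Hence
\begin{equation}\label{eq:low}
 \E\{|x(k)|^2\}\ge\E\{e^{-2\eta N(S)}|\bar x|^2\}.
\end{equation}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A^k$. The inequality
$|A^kx(0)+\zeta|\le\varrho$ confines the component of $x(0)$ along the $i$th
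right singular vector to an interval of length $2\varrho/\sigma_i$. Any set of
orthonormal components of $x(0)$ has a joint density bounded by a fixed constant.
Therefore
\[
 \Prob\{|A^kx(0)+\zeta|\le\varrho\}\le C\prod_{i=1}^m\min\{1,\varrho/\sigma_i\}.
\]
By Yamamoto's theorem~\cite{yamamo67}, $\sigma_i^{1/k}\to|\lambda_i|$. So
$\sigma_i\ge e^{(\ell_i-\delta)k}$ for all $i\le m$ and large $k$. A union bound
over the patterns yields
\begin{align*}
 \Prob\{|\bar x|\le e^{\eta N(S)+\delta k}\}
 &\le C\sum_{j=0}^k\binom kj
 \exp\Big(-k\sum_{i=1}^m\big(\ell_i-\eta j/k-2\delta\big)^+\Big)\\
 &\le C(k+1)e^{(\Delta(\eps)+2m\delta)k}.
\end{align*}
For large $k$ this is at most $1/2$, uniformly in the conditioning. The result
follows from~\eqref{eq:low}.
\end{IEEEproof}

\section{Estimation without Acknowledgments}
The probing algorithm relies on the influence of the input on the trigger. To see
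what is possible without it, let $u\equiv0$. The decision $s(k)$ and the packet
may be any functions of the seed and $x(0),\dots,x(k)$, but there are no
acknowledgments. A receiver forms an estimate $\hat x(k)$ from the seed,
$\beta(0),\dots,\beta(k)$ and the packets received. There are no reading errors.
We call the plant \emph{trackable} if some such scheme gives
$\sup_k\E\{|x(k)-\hat x(k)|^2\}<\infty$.

For each $j\in\{0,\dots,m\}$ with $\phi(j)<2$, let $\theta_j\in(1/2,1]$ solve
$h(\theta_j)=\ln\phi(j)$. With the convention $\lambda_{m+1}\eq1$, define
\[
 \eps_{\rm est}\eq\max_{j\colon\phi(j)<2}|\lambda_{j+1}|^{-2/\theta_j}.
\]
The term $j=0$ equals $|\lambda_1|^{-2}$.

\begin{thm}[Limit of estimation]\label{thm:est}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:chan} hold and that
$|\lambda_1\cdots\lambda_j|\ne2$ for all $j\le m$. The plant is trackable if
$\eps<\eps_{\rm est}$. It is not trackable if $\eps>\eps_{\rm est}$.
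\end{thm}
\begin{IEEEproof}
\emph{Sufficiency.} Let $j$ attain the maximum. For a rational $\theta$ slightly
below $\theta_j$ we have $\ln|\lambda_{j+1}|<\eta\theta$ and
$\ln\phi(j)<h(\theta)$. Write $A=\operatorname{diag}(A_1,A_2)$ in suitable
coordinates, where $A_1$ carries the eigenvalues of modulus at least
$e^{\eta\theta}$. Then $\ln|\det A_1|<h(\theta)$. The sensor will transmit the
current state exactly $\theta T$ times in each block of $T$ steps, and the
pattern will describe $x_1$. If $A_1$ is empty, any fixed pattern will do.

Let $\Phi\eq(A_1)^T$ be the $T$-step transition matrix. For large $T$, the image
of the unit ball under $\Phi$ contains the unit ball. By volume comparison it is
covered by at most $17^n|\det\Phi|$ balls of radius $1/8$. Fix $T$, with
$\theta T$ an integer, so large that this number is below $\binom T{\theta T}$.

At the start of a block both ends know a prediction $\hat y$ of $x_1$ and a scale
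$r\ge r_0\ge1$. Let $e=x_1-\hat y$. If $|e|\le r$, then the pattern names a center
$z$ with $|\Phi e/r-z|\le1/8$, and the next values are $\Phi\hat y+rz$ and
$\max\{r/2,r_0\}$. Otherwise a reserved pattern is sent, and the next values are
$\Phi\hat y$ and $\Gamma r$, where now $\Gamma\eq2(\|\Phi\|+1)$.

Use~\eqref{eq:Psi} with $2^p\ge4\Gamma^2$, and let $\omega$ be the noise
accumulated over the block. If $|\omega|\le r_0/8$, then the first case gives
$|e'|\le r/4$ and $\Psi'\le\Psi/4+r_0^2$, and the second gives~\eqref{eq:over}. In
any event $\Psi'\le C(1+|\omega|)^p\Psi$, as in~\eqref{eq:crude}. For large $r_0$
the conditional mean of $\Psi'$ is thus at most $\Psi/2+r_0^2$. Hence $x_1$ is
tracked.

The component $x_2$ is predicted from the latest packet. Given the state
sequence, $i$ consecutive steps pass without a reception with probability at most
$\eps^{\theta(i-2T)}$. By Minkowski's inequality the root mean square error is at
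most $C\sum_ie^{-\eta\theta i}\|A_2^i\|<\infty$.

\emph{Necessity.} Suppose that the mean-square error is bounded by $C_0$. We will
find $\theta\in[0,1]$ such that
\begin{equation}\label{eq:hard}
 \sum_{i\colon\ell_i>\eta\theta}\ell_i\le h(\theta).
\end{equation}
This suffices. Indeed, if the sum has $j$ terms, then $\phi(j)\le2$, and so
$\phi(j)<2$ and $\theta\le\theta_j$. Thus $\ln|\lambda_{j+1}|\le\eta\theta_j$,
which gives $\eps\le\eps_{\rm est}$.

Let $\F_t$ be generated by the seed and $x(0),\dots,x(t)$. Fix an integer
$Q\ge3$ and let $J$ be a large integer. Constants below do not depend on $t$ or
$J$. Put
\[
 S_t\eq\big(s(t+1),\dots,s(t+QJ)\big),\qquad\Theta_t\eq N(S_t)/(QJ).
\]
If all transmissions in this window are lost, then $\hat x(t+QJ)$ is determined
by $\F_t$, $S_t$ and $\gamma(0),\dots,\gamma(t)$. Without acknowledgments,
$\gamma$ is independent of the seed, the states and the patterns. Fixing a
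favorable value of $\gamma(0),\dots,\gamma(t)$, we obtain an
$(\F_t,S_t)$-measurable vector $z$ with
\begin{equation}\label{eq:z}
 \E\{e^{-2\eta N(S_t)}|x(t+QJ)-z|^2\}\le C_0 .
\end{equation}

For each distinct value $\ell$ among the $\ell_i$, let the subscript $\ell$ denote
the component in the spectral subspace of the eigenvalues of modulus $e^\ell$.
Let $n_\ell$ be its dimension. Let $\xi_t$ collect the components
$\xi_{t,\ell}\eq x_\ell(t+J)-A_\ell^Jx_\ell(t)$. This vector is independent of
$\F_t$, and it contains the unstable part of $A^{J-1}w(t)$ as an independent
summand. Hence
\begin{equation}\label{eq:hxi}
 \mathbf h(\xi_t\,|\,\F_t)\ge J\sum_{i=1}^m\ell_i-C .
\end{equation}

Call $\ell$ \emph{resolved} if $(1-2/Q)\ell\ge\eta\Theta_t$. This event is
determined by $S_t$. On it, for large $J$,
$\|A_\ell^{-(Q-1)J}\|\le e^{-(Q-2)J\ell}\le e^{-\eta N(S_t)}$. Moreover,
\[
 x_\ell(t+J)-A_\ell^{-(Q-1)J}z_\ell
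 =A_\ell^{-(Q-1)J}\big(x_\ell(t+QJ)-z_\ell\big)
 -\sum_{i=0}^{(Q-1)J-1}A_\ell^{-i-1}w_\ell(t+J+i).
\]
By~\eqref{eq:z}, this vector has a bounded second moment on the event that $\ell$
is resolved. For the complementary event we use the bound
$\E\{|\xi_{t,\ell}|^2\}\le e^{2(\ell+1/Q)J}$, valid for large $J$.

Let $\varrho_\ell=1$ if $\ell$ is resolved, and $\varrho_\ell=e^{(\ell+1/Q)J}$
otherwise. We have shown that there is an $(\F_t,S_t)$-measurable vector $y_\ell$
with $\E\{|\xi_{t,\ell}-y_\ell|^2/\varrho_\ell^2\}\le C$. The Gaussian bound on
entropy gives
$\mathbf h(\xi_{t,\ell}\,|\,\F_t,S_t)\le n_\ell\E\{\ln\varrho_\ell\}+C$.
Subadditivity of entropy and~\eqref{eq:hxi} now yield
\begin{equation}\label{eq:info}
 \mathbf I(\xi_t;S_t\,|\,\F_t)\ge J\,\E\{f_Q(\Theta_t)\}-\frac{mJ}{Q}-C,
 \qquad f_Q(\theta)\eq\!\!\sum_{i\colon(1-2/Q)\ell_i\ge\eta\theta}\!\!\ell_i .
\end{equation}

Let $t$ range over $0,J,\dots,(K-1)J$, and let $S$ be the pattern on the union of
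the corresponding windows. As $\xi_t$ is $\F_{t+J}$-measurable,
\[
 \sum_t\mathbf I(\xi_t;S_t\,|\,\F_t)
 \le\sum_t\big(\mathbf H(S\,|\,\F_t)-\mathbf H(S\,|\,\F_{t+J})\big)
 \le\mathbf H(S).
\]
For each residue of $t/J$ modulo $Q$, the windows cover all but at most $2QJ$
symbols of $S$. Also, $\mathbf H(S_t)\le\ln(QJ+1)+QJ\,\E\{h(\Theta_t)\}$, as is
seen by conditioning on $N(S_t)$. Averaging over the residues gives
\[
 \mathbf H(S)\le2QJ+\sum_t\Big(J\,\E\{h(\Theta_t)\}+\frac{\ln(QJ+1)}{Q}\Big).
\]
Combine the last two displays with~\eqref{eq:info}, divide by $KJ$, and let first
$K$ and then $J$ tend to infinity. We obtain
$\inf_\theta\{f_Q(\theta)-h(\theta)\}\le m/Q$.

Choose $\theta^{(Q)}$ with $f_Q(\theta^{(Q)})\le h(\theta^{(Q)})+(m+1)/Q$, and
pass to a subsequence along which $\theta^{(Q)}\to\theta$ as $Q\to\infty$. Every
$i$ with $\ell_i>\eta\theta$ is eventually counted in $f_Q(\theta^{(Q)})$. This
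proves~\eqref{eq:hard}.
\end{IEEEproof}

It is instructive to compare~\eqref{eq:hard} with Lemma~\ref{lem:dual}. In closed
loop a fast mode costs only its excess rate $\ell_i-\eta\theta$. In estimation it
costs its full rate $\ell_i$, because one pattern must serve every possible
starting time of a burst.

If $|\lambda_1\cdots\lambda_m|>2$, then $\eps_{\rm est}<\eps_*$. To see this, let
$j<m$ attain the maximum which defines $\eps_{\rm est}$. The case $j=0$ was noted
after~\eqref{eq:crit}. For $j\ge1$, the choice $\theta=\theta_j$ gives
$\Delta(\eps_{\rm est})\ge j\ell_{j+1}>0$.

Under the hypotheses of Theorem~\ref{thm:est}, no design whose transmission times
depend only on the seed and the uncontrolled part of the state is stabilizing for
$\eps>\eps_{\rm est}$. Otherwise, let each packet carry the whole uncontrolled
history. A receiver could then simulate the controller, and the negative of the
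accumulated effect of the inputs would track the uncontrolled state. Schedulers
unaffected by the input are the ones used in~\cite{ramsan11} to remove the dual
effect and restore certainty equivalence. Without acknowledgments, and for
$\eps_{\rm est}<\eps<\eps_*$, this restriction loses stability itself.

\section{Numerical Examples}
Table~\ref{tab:ex} evaluates the three critical probabilities for several
diagonal plants. All are non-resonant, so a fixed half-space serves as the
trigger. In the fourth row the three values are distinct. The last row shows that
real values of $t$ are needed in~\eqref{eq:crit}. There, $t=1$ and $t=2$ give
$0.250$ and $0.244$, whereas the minimum is attained near $t=1.5$.

\begin{table}[h]
\centering
\caption{Critical dropout probabilities.}\label{tab:ex}
\begin{tabular}{c|ccc}
$A$ & baseline trigger, $|\lambda_1|^{-2}$ & estimation, $\eps_{\rm est}$
& control, $\eps_*$\\\hline
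$1.5$ & $0.444$ & $1$ & $1$\\
$2.5$ & $0.160$ & $0.160$ & $0.444$\\
$3$ & $0.111$ & $0.111$ & $0.250$\\
$\operatorname{diag}(1.8,\,1.5)$ & $0.309$ & $0.327$ & $0.588$\\
$\operatorname{diag}(3,\,1.7)$ & $0.111$ & $0.111$ & $0.241$
\end{tabular}
\end{table}

\section{Conclusions}
For linear Gaussian plants and detectable i.i.d.\ dropouts, event triggering
enlarges the set of channels over which mean-square stabilization is possible.
The exact limit is~\eqref{eq:crit}. It is attained by a memoryless one-sided
trigger at arbitrarily small utilization, while a trigger which is silent on a
ball remains at the classical limit.

We have not decided what happens exactly at the critical values. Our construction
aims at stability only: its frames may be long, its mean-square bound large, and
the tolerated error probability $\mu_0$ small. The exact limit for a given
imperfect detector remains open, as do the extensions to correlated dropouts,
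non-linear plants and random processor availability.

\end{document}
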